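\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dS}{\mathrm{dS}}
\newcommand{\cw}{\mathrm{c}}

\begin{document}

\title{Over $q$ Letters, Perfect Codes for $t\ge q$ Deletions Have Length at Most $q(t+1)/(q-1)$, with Finitely Many Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every fixed alphabet size $q$, this paper determines the lengths $n$ of perfect $t$-deletion codes with $t\ge q$, up to finitely many pairs $(n,t)$.
Perfect codes are constructed whenever $t<n\le q(t+1)/(q-1)$, and only finitely many other pairs with $t\ge q$ are shown to occur.
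\end{abstract}

\section{Introduction}\label{sec:1}

Levenshtein proved that the binary VT codes correct one deletion and have asymptotically optimal size \cite{lev66}, and later that they are perfect \cite{lev92}.
Mori and Hagiwara \cite{mori} connected these two properties.
They showed that, for any fixed $t$, perfect binary $t$-deletion codes attain Levenshtein's asymptotic upper bound, provided that they exist for infinitely many lengths.
They left this hypothesis open.
For $t=2$, their computer search found perfect codes up to length $6$ and none of length $7$.

Over larger alphabets, perfect codes have been obtained from combinatorial designs \cite{lev92,bours,mahmoodi,chee}.
These constructions keep the length fixed and let the alphabet grow.

For a fixed alphabet, the closest earlier result known to us is due to Cullina and Kiyavash \cite{ck}.
They improved Levenshtein's bound by a constant factor for each fixed $t>q$.
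Together with the lower bound of \cite{mori}, or its $q$-ary counterpart for covering codes \cite{lenz}, this leaves only finitely many lengths for each such $t$.
That comparison gives nothing for $t=q$, and it does not say how large the length can be in terms of $t$.

This paper includes the case $t=q$ and finds the exact threshold.
For each $q$, apart from finitely many pairs $(n,t)$, a perfect code of length $n$ for $t\ge q$ deletions exists if and only if $t<n\le q(t+1)/(q-1)$.
No relation between the growth of $n$ and that of $t$ is assumed.
In particular, the hypothesis of \cite{mori} holds only for $t=1$.

Some of our tools adapt known ideas.
For few deletions, we follow the proof of Tits' inequality for Steiner systems \cite{tits}.
The resulting count is a local form of the packing argument of \cite{ck}, applied to words with unusually many runs.
For many deletions, we start from a Johnson-type bound on list sizes, in the spirit of \cite{hy}.
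Near the threshold, we use a theorem of Bukh and Ma \cite{bm}.

\section{Notation and Preliminaries}\label{sec:2}

Fix $q\ge2$ and put $\Sigma:=\{0,1,\dots,q-1\}$.
The cardinality of a set $X$ is $\#X$.
A word $x$ has length $|x|$, has $\|x\|$ runs, and contains the letter $a$ exactly $|x|_a$ times.
A \textit{factor} is a block of consecutive letters.
We write $y\preceq x$, and say that $x$ \textit{contains} $y$, if $y$ is a subsequence of $x$.
The word $x$ with its $i$-th letter deleted is $x^{-i}$.
The \textit{deletion sphere} $\dS^t(x)$ is the set of subsequences of $x$ of length $|x|-t$.

An \textit{embedding} of $y$ in $x$ is a choice of positions of $x$ that spell $y$.
The \textit{greedy} embedding places each letter as far left as possible.
The places before, between and after the letters of $y$ are its \textit{slots}, numbered $0,\dots,|y|$.
Given an embedding, each unused letter of $x$ lies in a slot of $y$.

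For a fixed letter $a$, the occurrences of $a$ cut $x$ into \textit{gaps}, numbered $0,\dots,|x|_a$.
Thus gap $u$ is the possibly empty factor between the $u$-th and the $(u+1)$-th $a$.
For $b\ne a$, let $G_{a,b}(x)$ be the set of $u$ such that gap $u$ contains $b$.

\begin{definition}[Perfect codes]
Let $n>t\ge1$ and $m:=n-t$.
A set $C\subset\Sigma^n$ is a \textbf{perfect $t$-deletion code} if every $y\in\Sigma^m$ is contained in exactly one word of $C$.
This codeword is denoted by $\cw(y)$.
\end{definition}

We shall often use that distinct codewords have no common subsequence of length $m$ or more.
The symbols $o$, $O$ and $\Omega$ refer to $m\to\infty$ with $q$ fixed, and logarithms are natural.
Three known results are needed.

\begin{fact}[\cite{lev66}, see also \cite{ck}]\label{fact:lev}
A word of length $N$ is contained in exactly $(q-1)(N+1)+1$ words of length $N+1$.
Moreover, if $\|x\|\ge t$, then
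$$\#\dS^t(x)\ge\binom{\|x\|-t+1}{t}.$$
\end{fact}

The second assertion holds over every alphabet for the following reason.
Delete the last letter from each of $t$ pairwise non-adjacent runs.
The remaining positions form the greedy embedding of the result, so different choices give different words.

\begin{fact}[\cite{bm}]\label{fact:bm}
There is $\kappa=\kappa(q)>0$ such that, for large $n$, among any $q+4$ words in $\Sigma^n$ two have a common subsequence of length at least $n/q+\kappa\sqrt n$.
\end{fact}

\begin{fact}[\cite{mcd}]\label{fact:mcd}
Let $f$ be a function of $m$ independent random variables that changes by at most $1$ when one variable is changed.
For $\lambda\ge0$, each of the events $f\ge\mathbb Ef+\lambda$ and $f\le\mathbb Ef-\lambda$ has probability at most $e^{-2\lambda^2/m}$.
\end{fact}

How long can a perfect code be when the alphabet is fixed?
The main result answers this question for $t\ge q$.

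\begin{theorem}\label{thm:main}
Fix $q\ge2$.
\begin{enumerate}
\item[(i)] If $t\ge1$ and $t<n\le q(t+1)/(q-1)$, then a perfect $t$-deletion code of length $n$ over $\Sigma$ exists.
\item[(ii)] Such a code exists for only finitely many pairs $(n,t)$ with $t\ge q$ and $n>q(t+1)/(q-1)$.
\end{enumerate}
\end{theorem}

The inequality $n\le q(t+1)/(q-1)$ is equivalent to $n\ge q(m-1)$.
Hence Theorem \ref{thm:main} and Fact \ref{fact:bm} give the following.

\begin{corollary}
Fix $q\ge2$.
For each $t\ge q$, perfect $t$-deletion codes have only finitely many lengths.
For all sufficiently large $t$, these lengths are exactly $t+1,\dots,\lfloor q(t+1)/(q-1)\rfloor$.
Apart from finitely many pairs $(n,t)$, every perfect code with $t\ge q$ has at most $q+3$ codewords.
\end{corollary}

The proof of Theorem \ref{thm:main} is completed at the end of \S\ref{sec:4}.

\section{Lemmas}\label{sec:3}

The four lemmas of this section concern sets and words, and none of them refers to a code.
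The first is a standard packing bound.

\begin{lemma}\label{lem:sets}
Consider a family of subsets of an $M$-element set.
If each has at least $\sqrt{8jM}$ elements and any two share fewer than $j$ elements, then their sizes add up to at most $2M$.
\end{lemma}

\begin{proof}
Otherwise, take a minimal subfamily of total size greater than $2M$.
With $\alpha:=\sqrt{8jM}\le M$, it has $N\le 2M/\alpha+1\le3M/\alpha$ members.
Its union has more than $2M-jN^2/2\ge2M-9M/16>M$ elements, which is impossible.
\end{proof}

A word is \textit{$R$-repeat-free} if no factor of length $R$ occurs in it at two different positions.

\begin{lemma}\label{lem:rigid}
Let $y\preceq x$ with $|y|=m$ and $|x|=m+t$, and let $R\ge1$.
There is a set $B(x,y)$ of at most $18Rt$ indices with the following property.
If $w$ is $R$-repeat-free, $w^{-i}=y$ with $i\notin B(x,y)$, and $w^{-j}\preceq x$, then $w^{-j}=y$.
\end{lemma}

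\begin{proof}
Fix an embedding of $y$, and let $I$ be the set of its $t$ unused positions.
Call an interval of integers \textit{dense} if it contains $f\ge1$ elements of $I$ and has at most $9Rf$ elements.
A minimal family of dense intervals covering their union covers no point more than twice.
Hence this union has at most $18Rt$ elements.
Let $s_i$ be the position of $y_{i-1}$ in $x$, with $s_1:=0$.
Define $B(x,y)$ as the set of $i$ such that $s_i$ lies in a dense interval.

Let $w,i,j$ be as in the statement, and fix an embedding of $w^{-j}$ with unused set $I'$.
For $p\notin I$, let $\varphi(p)$ be the index in $w$ of the letter that the embedding of $w^{-i}$ places at $p$.
Define $\varphi'(p)$ likewise for $p\notin I'$.
Both maps are extended by $0\mapsto0$ and $m+t+1\mapsto m+2$.
Call $p$ an \textit{anchor} if $\varphi(p)=\varphi'(p)$.

Any $3R$ consecutive positions of $x$ outside $I\cup I'$ include an anchor.
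Indeed, each of $\varphi,\varphi'$ skips only one index.
So on some $R$ consecutive positions both increase in steps of one, and they agree there because $w$ is $R$-repeat-free.

Let $p_1$ be the last anchor with $\varphi(p_1)<i$, and let $p_2$ be the next anchor.
Then $p_1\le s_i<p_2$.
Let $J$ be the set of positions strictly between $p_1$ and $p_2$, and put $f:=\#(J\cap I)$.
Suppose that $N$ indices lie strictly between $\varphi(p_1)$ and $\varphi(p_2)$.
The first embedding uses $N-1$ positions of $J$.
The second uses $N-1$ if $j$ is one of these indices, and $N$ otherwise.
Thus $\#(J\cap I')\le f$.

Since $J$ has no anchor, $\#J\le2f+(2f+1)(3R-1)$.
If $f\ge1$, then $\{p_1\}\cup J$ is a dense interval containing $s_i$, contrary to $i\notin B(x,y)$.
So $f=0$, and both embeddings use all of $J$.
It follows that $j$ is one of the $N$ indices and that $w^{-j}=w^{-i}$.
\end{proof}

The next lemma says that two words of moderate length can share only exponentially few of the words that are almost as long as their longest common subsequence.

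\begin{lemma}\label{lem:gain}
For each $0<\theta\le1/q$ there is $\kappa>0$ such that the following holds for large $m$.
Let $x,x'$ have length at most $qm$ and no common subsequence of length $m$.
Let $Z$ be a random word of length $N$, where $(1-\kappa)m\le N\le m$.
Assume that its letters are independent and take each value with probability at least $\theta$.
Then the event $E:=\{Z\preceq x\text{ and }Z\preceq x'\}$ has probability at most $e^{-\kappa m}$.
\end{lemma}

\begin{proof}
Append $(0\,1\cdots(q-1))^\infty$ to both words, and embed $Z$ greedily in both, one letter at a time.
The \textit{state} is the pair $(\sigma,\sigma')$ of remaining suffixes.
Reading a letter $d\in\{0,1\}$ is a \textit{gain} if $1-d$ occurs before the first $d$ in both suffixes.
Reading a letter is a \textit{$\Lambda$-jump} if it advances by at least $\Lambda$ positions in one of them.

Each gain allows one more letter to be inserted in the common subsequence.
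So on $E$ there are fewer than $\kappa m$ gains.
There are also at most $2qm/\Lambda$ $\Lambda$-jumps on $E$.

Choose integers $M>16q/\theta$ and $W>16qM\theta^{-M}$.
We claim that every state has at least one of three types:
\begin{enumerate}
\item[(a)] reading some word of length at most $M+W$ produces a gain;
\item[(b)] reading the letter $1$ is an $M$-jump;
\item[(c)] reading some word of length at most $M$ produces a $W$-jump.
\end{enumerate}
Suppose that (a) and (b) fail, and put $G:=G_{0,1}(\sigma)$ and $G':=G_{0,1}(\sigma')$.
If $u<M+W$ belonged to both or to neither of $G,G'$, then $0^u0$ or $0^u1$ would produce a gain.
So each such $u$ belongs to exactly one of them.
By symmetry, assume $0\notin G$.
As (b) fails, the least element of $G$ is $u+1$ for some $0\le u\le M-2$.
Then $u\in G'$ and $u+1\notin G'$.

For $1\le v\le W$, reading $0^u10^v$ leads to the start of gap $u+1+v$ in $\sigma$ and of gap $u+v$ in $\sigma'$.
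As (a) fails, exactly one of these two gaps contains $1$.
Hence $u+1+v\in G'$ if and only if $u+v\in G'$.
Therefore none of $u+1,\dots,u+1+W$ belongs to $G'$, and $0^{u+1}1$ produces a $W$-jump.
This proves the claim.

Give the three types the lengths $\ell=M+W$, $1$, $M$, respectively.
Choose $\kappa\le1/8$ with $\kappa<\theta^{M+W}/(8(M+W))$.
For each type, the corresponding gain or jump then happens fewer than $\theta^\ell m/(8\ell)$ times on $E$.

At least $3m/4$ states occur at the times $0,\dots,N-M-W$.
Hence some type occurs at $m/(4\ell)$ or more times in one residue class modulo $\ell$.
At each of these times, the required word comes next with conditional probability at least $\theta^\ell$, and these trials use disjoint letters of $Z$.
By the Azuma--Hoeffding inequality, it is exponentially unlikely that there are at least $m/(4\ell)$ trials and fewer than $\theta^\ell m/(8\ell)$ successes.
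Sum over the types and residue classes, and decrease $\kappa$ if necessary.
\end{proof}

A word $x$ depending on $m$ is \textit{almost universal} if $|x|\le qm$ and every word of length $m$ becomes a subsequence of $x$ after deleting $o(m)$ letters, uniformly.

\begin{lemma}\label{lem:univ}
Let $x$ be almost universal, and let $a\ne b$.
\begin{enumerate}
\item[(i)] We have $|x|_a=m+o(m)$, and $|z|_a-|z|_b=o(m)$ uniformly over the factors $z$ of $x$.
\item[(ii)] For each $\delta>0$ there is $L$ such that, for large $m$, the interval $[u,u+L]$ meets $G_{a,b}(x)$ for all but $\delta m$ of the gaps $u$.
\end{enumerate}
In particular, $G_{a,b}(x)$ has $\Omega(m)$ elements in every subinterval of $[0,m]$ of length $\Omega(m)$.
\end{lemma}

\begin{proof}
(i) The constant words show that each letter occurs at least $m-o(m)$ times.
Since $|x|\le qm$, each occurs $m+o(m)$ times.
It remains to treat prefixes.
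Suppose that a prefix has $i$ letters $a$ and $j\le i-\delta m$ letters $b$, for a fixed $\delta>0$.
Consider $b^ka^{m-k}$ with $k:=j+\lfloor\delta m/2\rfloor$.
An embedding of a subsequence of this word puts either all its $b$'s inside the prefix or all its $a$'s outside the prefix.
In both cases at least $\delta m/2-o(m)$ letters are lost, a contradiction.

(ii) Fix $K\ge5/\delta$.
Delete $o(m)$ letters from the prefix of length $m$ of $(a^Kb)^\infty$, and embed the result in $x$.
By (i), at most $m/K+o(m)$ letters $a$ of $x$ are unused.

Call a maximal $b$-free factor of $x$ \textit{long} if it has at least $K^2$ letters $a$.
There are at most $2m/K^2$ long factors.
Each has at most $K(d+1)$ used letters $a$, where $d$ counts the deleted letters $b$ between them.
So the long factors have at most $3m/K+o(m)$ letters $a$ in total.
Every other $a$, except the last $K^2$, is followed by a $b$ within $K^2$ gaps.
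Take $L:=K^2$.
\end{proof}

\section{Analysis of the Length of Perfect Deletion Codes}\label{sec:4}

After the construction, we treat $t\le m^{3/4}$ by a local count.
For larger $t$, we show that some codeword is almost universal.
We then study the words that this codeword misses.

\subsection{A construction}

\begin{lemma}\label{lem:construct}
If $n>m\ge1$ and $n\ge q(m-1)$, then a perfect $(n-m)$-deletion code of length $n$ exists.
\end{lemma}

\begin{proof}
Let $x_0$ be the prefix of length $n$ of $(0\,1\cdots(q-1))^\infty$.
For $y\in\Sigma^m$, put $y_0:=q-1$ and let $\delta_i\in\{0,\dots,q-1\}$ be the residue of $y_{i-1}-y_i$ modulo $q$.
The greedy embedding of $y$ in the infinite word ends at position $qm-\sum_i\delta_i$.
So $\{x_0\}$ is perfect if $n\ge qm$.

Otherwise $n=qm-s$ with $1\le s\le q$.
Then $x_0$ misses exactly the words with $\sum_i\delta_i<s$, which are the non-increasing words in the letters $q-1,\dots,q-s$.
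The word
$$x_1:=(q-1)^{m-1}\cdots(q-s+1)^{m-1}(q-s)^{n-(s-1)(m-1)}$$
contains all the non-constant ones and no word of $\dS^{n-m}(x_0)$.
Take $x_0$, $x_1$, and $d^n$ for each constant word $d^m$ that is still uncovered.
\end{proof}

For $q=t=2$ and $n=6$, this is the code listed in \cite{mori}.

\subsection{Few deletions}

\begin{lemma}\label{lem:few}
For large $m$, there is no perfect $t$-deletion code of length $m+t$ with $q\le t\le m^{3/4}$.
\end{lemma}

\begin{proof}
Suppose that $C$ is such a code.
Put $\theta:=1/(2q)$ and $R:=\lceil\log^2m\rceil$.
Let $\mu$ be the following distribution on words of a given length.
The first letter is uniform.
Each later letter repeats its predecessor with probability $\theta$, and is otherwise uniform among the other letters.

All transition probabilities lie in $[\theta,1-\theta]$.
Hence deleting a letter multiplies $\mu$ by a factor in $[\theta,\theta^{-2}]$.
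With probability $1-o(1)$, a word of length $m$ or $m+1$ has at least $(1-\frac3{4q})m\ge m/2$ runs.
It fails to be $R$-repeat-free with probability at most $(m+1)^2(1-\theta)^R=o(1)$.

Call $y\in\Sigma^m$ \textit{spread} if its greedy embedding in $\cw(y)$ has unused letters in $q$ slots at mutual distances greater than $R$.
We first show that $y$ is spread with probability $1-o(1)$.
It suffices to consider codewords $x$ with $\|x\|\ge m/2$.

If $y\in\dS^t(x)$ is not spread, then $q-1$ intervals of $R+1$ slots hold all unused letters.
The slots of the unused letters determine their positions in $x$.
So there are at most $(m+1)^{q-1}(2qR)^t$ such words $y$.
By Fact \ref{fact:lev}, $\#\dS^t(x)\ge(m/4t)^t$.
The probabilities of any two words of this sphere differ by a factor of at most $\theta^{-3t}$.
Hence the proportion of $\mu(\dS^t(x))$ that is not spread is at most
$$(m+1)^{q-1}\left(\frac{8qRt}{\theta^3m}\right)^t .$$
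For $q\le t\le8q$ this is $O(R^q/m)$.
For $8q<t\le m^{3/4}$ it is at most $(m+1)^{q-1}m^{-t/5}$.
In both cases it tends to zero, as required.

For $w\in\Sigma^{m+1}$, call an index $i$ \textit{bad} if $y:=w^{-i}$ is not spread or if $i\in B(\cw(y),y)$, where $B$ is from Lemma \ref{lem:rigid}.
A pair $(y,i)$ arises from $q$ words $w$, each with $\mu(w)\le\mu(y)/\theta$.
So the expected number of bad indices is at most $(q/\theta)(o(m)+18Rt)=o(m)$.

Fix an $R$-repeat-free word $w$ with at least $(1-\frac3{4q})m$ runs and $o(m)$ bad indices.
In each run that has an index which is not bad, select one such index.
The words $w^{-i}$ for selected $i$ are distinct.
By Lemma \ref{lem:rigid}, so are the codewords $x_i:=\cw(w^{-i})$.

For each selected $i$, take the $q$ unused letters which show that $w^{-i}$ is spread.
Insert them, one at a time, into the corresponding slots of $w$.
This gives $q$ words of length $m+2$ that contain $w$.
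They are distinct, since otherwise $w$ would have a constant factor of length $R+1$.
Each of them has a subsequence of length $m+1$ that is contained in $x_i$.

Any two subsequences of length $m+1$ of a word of length $m+2$ have a common subsequence of length $m$.
Hence different selected indices give different words.
By Fact \ref{fact:lev},
$$\left(q-\tfrac34\right)m-o(m)\le(q-1)(m+2)+1,$$
which is false for large $m$.
\end{proof}

\subsection{An almost universal codeword}

From now on, $C$ runs through a sequence of perfect codes with
\begin{equation}\label{eq:standing}
m\to\infty,\qquad t\ge m^{3/4},\qquad n<q(m-1).
\end{equation}
We pass to subsequences whenever convenient, and eventually reach a contradiction.

\begin{lemma}\label{lem:list}
Put $k:=\lceil m^{1/10}\rceil$.
For large $m$, every word $z$ of length at least $m-k$ is contained in at most $3q(m+1)$ codewords.
\end{lemma}

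\begin{proof}
We may assume $|z|=m-k$.
In each codeword containing $z$, fix an embedding and a letter $d$ that is unused at least $t/q$ times.

If some slot holds $k$ copies of $d$, then the codeword contains $z$ with $d^k$ inserted in that slot.
This word has length $m$, so there are at most $q(m+1)$ such codewords.

Otherwise $d$ occurs in at least $t/(qk)\ge\sqrt{8k(m+1)}$ slots.
Two codewords with the same $d$ share fewer than $k$ of these slots.
By Lemma \ref{lem:sets}, there are at most $2(m+1)$ such codewords for each $d$.
\end{proof}

\begin{lemma}\label{lem:giant}
A codeword $x^*$ with the largest deletion sphere is almost universal.
\end{lemma}

\begin{proof}
Fix $0<\theta\le1/q$.
Let $\mathcal M$ be the set of product distributions on $\Sigma^m$ in which every coordinate takes every value with probability at least $\theta$.
Put $\eta:=\exp(-m^{0.95})$.
Let $\mu\in\mathcal M$, and let $Y$ have distribution $\mu$.

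\emph{Some sphere has measure at least $\eta$.}
Cut $Y$ into $\lceil m/k\rceil$ blocks $Y_l$ of length at most $k$, and put $X:=\cw(Y)$.
The chain rule, independence of the blocks and Lemma \ref{lem:list} give
\begin{align*}
H(X)=\sum_lI(X;Y_l\mid Y_1,\dots,Y_{l-1})
&\le\sum_lH\bigl(X\mid(Y_{l'})_{l'\ne l}\bigr)\\
&\le\lceil m/k\rceil\log(3q(m+1))\le m^{0.95}.
\end{align*}
The most likely value of $X$ has probability at least $e^{-H(X)}\ge\eta$.

\emph{At most one sphere has measure at least $\theta\eta$.}
Suppose that two do.
Apply Fact \ref{fact:mcd} to the Hamming distance from $Y$ to either sphere.
This distance vanishes with probability at least $\exp(-2m^{0.95})$, so its mean is at most $m^{0.975}$.
By the same fact, with probability at least $1/2$ both distances are at most $2m^{0.975}$.
In that case, deleting a suitable set of $\lfloor4m^{0.975}\rfloor$ coordinates from $Y$ leaves a common subsequence of the two codewords.
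There are $e^{o(m)}$ such sets, so one fixed set works with probability $e^{-o(m)}$.
This contradicts Lemma \ref{lem:gain}.

If the distribution of one coordinate is changed within $\mathcal M$, every event keeps at least the fraction $\theta$ of its measure.
By the two claims, the sphere of measure at least $\eta$ stays the same.
Changing the coordinates one by one, we see that it is the same sphere for all $\mu\in\mathcal M$.
The uniform distribution identifies it as $\dS^t(x^*)$.

Given $y\in\Sigma^m$, let the $i$-th coordinate of $Y$ take each value other than $y_i$ with probability $\theta$.
By Fact \ref{fact:mcd}, $Y$ differs from $y$ in more than $q\theta m$ places with probability at most $e^{-2\theta^2m}<\eta$.
Hence $\dS^t(x^*)$ has a word within Hamming distance $q\theta m$ of $y$.
Since $\theta$ is arbitrarily small, the lemma follows.
\end{proof}

\subsection{The words missed by $x^*$}

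Let $a$ be a least frequent letter of $x^*$, and put
$$A:=|x^*|_a,\qquad D:=m-A,\qquad x_a:=\cw(a^m).$$
By (\ref{eq:standing}) and Lemma \ref{lem:univ}, we have $2\le D=o(m)$ and $n\ge qm-qD$.
In particular $x_a\ne x^*$.
We may assume that $a$ does not depend on $m$, and that $D$ is constant or tends to infinity.
If $D$ is constant, then Fact \ref{fact:bm} gives
\begin{equation}\label{eq:bounded}
\#C\le q+3.
\end{equation}

Call the codewords $\cw(d^m)$, $d\in\Sigma$, \textit{special}.
Any other codeword has each letter at most $m-1$ times, and therefore at least $m-qD\ge m/2$ times.

Fix a letter $b\ne a$, and write $G(x):=G_{a,b}(x)$ and $G^*:=G(x^*)$.
For a $j$-element set $T\subset\{0,\dots,m-j\}$, let $y_T\in\Sigma^m$ be the word $a^{m-j}$ with one $b$ inserted in each gap of $T$.
Note that $y_T\preceq x^*$ whenever $T\subset G^*$ and $\#T=D$.

\begin{lemma}\label{lem:coarse}
The following estimates hold uniformly over codewords $x\ne x^*$.
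\begin{enumerate}
\item[(i)] If a suffix $z$ of $x$ contains $a^ib^ka^l$, where $m-D-1\le i+k+l\le m$, then $G(z)$ has $o(m)$ elements in $[1,i-1]$.
\item[(ii)] If $|x|_a\ge m-D-1$, then $\#G(x)=o(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that there are at least $\gamma m$ such elements, for a fixed $\gamma>0$.
Take $L$ from Lemma \ref{lem:univ}(ii) for $x^*$ and $\delta=\gamma/4$, and put $i':=\min(i,A-L)=i-o(m)$.
For some $0\le d\le L$, at least $\gamma m/(2L+2)$ elements $u\in G(z)\cap[1,i'-1]$ satisfy $u+d\in G^*$.

Insert one $b$ in each of these gaps of $a^{i'}$.
The result is contained in the prefix of $z$ that ends at its $i$-th $a$.
It is also contained in the prefix of $x^*$ that ends at its $(i'+d)$-th $a$.
By Lemma \ref{lem:univ}(i), the rest of $x^*$ contains $b^ka^l$ apart from $o(m)$ letters.
So $x$ and $x^*$ have a common subsequence of length at least $m-o(m)+\gamma m/(2L+2)$, a contradiction.

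(ii) Apply (i) with $i=m-D-1$ and $k=l=0$.
At most $2q$ suffixes account for all gaps of $x$ except the first and the last.
\end{proof}

The next lemma lets us ignore all codewords other than $x^*$ and $x_a$.

\begin{lemma}\label{lem:two}
Fix $\kappa>0$.
Let $j\le D+1$, and assume that $j\to\infty$ if $D\to\infty$.
Let $T_0,S_1,S_2$ be disjoint subsets of $\{0,\dots,m-j\}$ with $\#T_0\le2$.
Let $j_1,j_2\ge0$ satisfy $J:=j_1+j_2=j-\#T_0\ge1$, and assume $\#S_r\ge\kappa m$ whenever $j_r>0$.
Choose $j_r$-element subsets $T_r\subset S_r$ uniformly and independently, and put $T:=T_0\cup T_1\cup T_2$.
Then $\cw(y_T)\in\{x^*,x_a\}$ with probability $1-o(1)$, uniformly in $T_0,S_1,S_2,j_1,j_2$.
\end{lemma}

\begin{proof}
Only codewords $x\notin\{x^*,x_a\}$ with $m-j\le|x|_a\le m-1$ need be considered.
For them, $g(x):=\#G(x)=o(m)$ by Lemma \ref{lem:coarse}(ii).
Below, $K_1,K_2,K_3$ depend only on $\kappa$.

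An embedding of $y_T$ in $x$ sends the $b$ in gap $u$ to a gap $u+e_u\in G(x)$.
The shifts $e_u$ are non-decreasing and lie in $[0,j-1]$.
So at most $\binom{g(x)}J4^j$ outcomes satisfy $y_T\preceq x$.
There are at least $(\kappa m/J)^J$ outcomes in all, and $j\le3J$.
Hence
\begin{equation}\label{eq:cover}
\Pr(y_T\preceq x)\le\bigl(K_1\,g(x)/m\bigr)^J .
\end{equation}
Thus any bounded number of codewords contributes $o(1)$.
This disposes of the special codewords.
By (\ref{eq:bounded}), it also proves the lemma when $D$ is constant.

Now let $j\to\infty$, and put $\rho:=j/m\to0$ and $\alpha:=\sqrt{8j(m+1)}$.
The sets $G'(x):=G(x)\cap[0,m-j]$ of two distinct codewords share fewer than $j$ elements, since otherwise both codewords would contain some $y_{T'}$.
Also $g(x)\le\#G'(x)+j$.
By Lemma \ref{lem:sets}, the codewords with $\#G'(x)\ge\alpha$ satisfy $\sum_xg(x)\le4(m+1)$.
Since $J\ge2$ and $\max_xg(x)=o(m)$, their contributions in (\ref{eq:cover}) add up to $o(1)$.

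Each remaining non-special codeword has $g(x)\le2\alpha=O(m\sqrt\rho)$ and at least $m/2$ letters $b$.
So its $h:=\lceil j/10\rceil$ gaps with the most letters $b$ hold at least $j$ of them.
It therefore contains a word with $m-j$ letters $a$ and $j$ letters $b$ in which at most $h$ gaps are non-empty.
Such a word determines the codeword, and the number of such words is at most
$$\binom{m+1}h4^j\le K_2^j\rho^{-j/9}.$$
By (\ref{eq:cover}) and $J\ge2j/3$, these codewords contribute at most $K_3^j\rho^{j/3-j/9}=o(1)$.
\end{proof}

\begin{lemma}\label{lem:holes}
For large $m$ and every $0\le u\le A-1$, at least one of $u,u+1$ belongs to $G^*$.
\end{lemma}

\begin{proof}
Suppose that neither does.
Apply Lemma \ref{lem:two} with $j=D+1$, $T_0=\{u\}$, $j_1=D-1$, $j_2=1$ and
$$S_1=G^*\cap[0,m/3],\qquad S_2=G^*\cap[2m/3,A-1].$$
These two sets have $\Omega(m)$ elements by Lemma \ref{lem:univ}.
The word $y_T$ has $A-1$ letters $a$.
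An embedding in $x^*$ would send its $b$ in gap $u$ to gap $u$ or $u+1$, so $y_T\not\preceq x^*$.
Hence $y_T\preceq x_a$ with probability $1-o(1)$.

Write $T_2=\{v\}$, and let $y'$ be $y_T$ without the $b$ in gap $u$.
An embedding of $y'$ in $x_a$ sends its last $b$ to some gap $\beta\in G(x_a)$.
We then have $y'a\preceq x_a$ unless $|x_a|_a-\beta=A-1-v$.
This exception confines $v$ to a fixed translate of $G(x_a)$, so it has probability $o(1)$ by Lemma \ref{lem:coarse}(ii).
Thus $y'a\preceq x_a$ for some outcome.
But $y'a=y_{T_1\cup T_2}$ is also contained in $x^*$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:Dbounded}
The number $D$ does not tend to infinity.
\end{lemma}

\begin{proof}
Suppose that it does.
Choose $p\in G^*\cap[m/4,m/3]$ and $p'\in G^*\cap[2m/3,3m/4]$, and put $\ell:=p'+1-p\ge m/3$.
For each $0\le r\le D-3$, apply Lemma \ref{lem:two} with $j=D-1$, $T_0=\{p,p'+1\}$, $j_1=r$, $j_2=D-3-r$ and
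$$S_1=\{u\in G^*:u<p\},\qquad S_2=\{u+1:u\in G^*,\ u>p'\}.$$
The word $y_T$ has $A+1$ letters $a$, so it is not contained in $x^*$.
We obtain a word
$$y_T=U_r\,a^\ell\,V_r\preceq x_a,$$
where $U_r$ ends with the $b$ in gap $p$ and $V_r$ begins with the $b$ in gap $p'+1$.
By the choice of $S_1$ and $S_2$,
\begin{align}
U_{r'}\,a^{\ell-1}V_r&\preceq x^*&&\text{for all }r,r',\label{eq:splice}\\
U_r\,a^eb\,a^{\ell-1-e}V_r&\preceq x^*&&\text{if }1\le e\le\ell-2\text{ and }p+e\in G^*.\label{eq:extra}
\end{align}
The words on the left have lengths $m-1+r'-r$ and $m$, respectively.

Write $x_a=X_rM_rZ_r$, where $X_r$ is the shortest prefix containing $U_r$ and $Z_r$ is the shortest suffix containing $V_r$.
Then $|M_r|_a\ge\ell$.
Suppose that $f\in G(M_r)$ with $2\le f\le\ell-2$.
Lemma \ref{lem:holes} gives $e\in\{f-1,f\}$ with $p+e\in G^*$, and $M_r$ contains $a^eba^{\ell-1-e}$.
This contradicts (\ref{eq:extra}).
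So the letters $a$ numbered $2,\dots,\ell-1$ in $M_r$ lie in one maximal $b$-free factor $F_r$ of $x_a$.

Since $X_r$ ends with $b$ and $Z_r$ begins with $b$, the factor $F_r$ lies between them.
If $F_r$ and $F_{r'}$ were the same factor for some $r'\ge r+2$, then $x_a$ would contain $U_{r'}a^{\ell-2}V_r$.
This word has length at least $m$ and is contained in $x^*$ by (\ref{eq:splice}), which is impossible.
Hence $F_0,F_2,F_4,\dots$ are disjoint.
Each has length at least $m/3-2$, whereas $|x_a|<qm$.
So $D$ is bounded, a contradiction.
\end{proof}

We may therefore assume that $D$ is constant, so that (\ref{eq:bounded}) holds.

\begin{lemma}\label{lem:fewgaps}
We have $\#G(x_a)=O(1)$.
\end{lemma}

\begin{proof}
Let $z$ be a factor of $x_a$ with exactly $m$ letters $a$.
Suppose that $G(z)\cap[D,A]$ has elements $u_1<\dots<u_D$ whose consecutive differences are at least $2$.
Put $e_0:=0$.
By Lemma \ref{lem:holes}, we can successively choose $e_r\in\{e_{r-1},e_{r-1}+1\}$ with $u_r-e_r\in G^*$.

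The set $T:=\{u_r-e_r:1\le r\le D\}$ has $D$ elements, so $y_T\preceq x^*$.
The shifts $e_r$ are non-decreasing and at most $D$, so also $y_T\preceq z$.
This contradiction shows that $\#G(z)=O(D)$.
Finally, $q+1$ such factors account for all gaps of $x_a$.
\end{proof}

\begin{lemma}\label{lem:toolong}
Along a subsequence, $|x_a|_a\ge m+\Omega(m)$ and $|x_a|_b\ge m-o(m)$.
\end{lemma}

\begin{proof}
Write $y(i,k):=a^ib^ka^{m-i-k}$ for $k\ge1$ and $0\le i\le m-k$.
To each pair $u\le v$ in $G(x_a)$, attach a \textit{box} $(P,Q,P')$.
Here $P:=u$, $P':=|x_a|_a-v$, and $Q$ is the number of letters $b$ in the gaps $u,\dots,v$.
Then $y(i,k)\preceq x_a$ if and only if some box satisfies
$$i\le P,\qquad k\le Q,\qquad m-i-k\le P'.$$
For a given box and $k\le Q$, these values of $i$ form an interval of length
\begin{equation}\label{eq:row}
\min(P,\ P',\ m-k,\ P+P'+k-m),
\end{equation}
which is empty if this number is negative.

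By Lemma \ref{lem:fewgaps}, we may assume that the number of boxes is constant and that $P/m$, $Q/m$, $P'/m$ converge for each of them.
Call a box \textit{wide} if $P$, $P'$ and $P+Q+P'-m$ are all $\Omega(m)$.
For any $k$, the other boxes account for only $o(m)$ values of $i$.

Since $D\ge2$, no word $y(i,1)$ is contained in $x^*$.
By Lemma \ref{lem:two} with $j=1$, all but $o(m)$ of these words are contained in $x_a$.
So (\ref{eq:row}) is $\Omega(m)$ for $k=1$ and some box.
This box is wide, and $|x_a|_a\ge P+P'\ge m+\Omega(m)$.

Let $k$ be the largest value of $Q$ among the wide boxes.
It remains to exclude $m-k=\Omega(m)$.
In that case, (\ref{eq:row}) gives an interval $I$ of length $\Omega(m)$ such that $y(i,k)\preceq x_a$ for all $i\in I$.
On the other hand, $y(i,k+1)\preceq x_a$ for only $o(m)$ values of $i$.

Thus, for all but $o(m)$ of the $i$ with $i,i+1\in I$, the codeword $x:=\cw(y(i,k+1))$ differs from $x_a$.
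Gap $i$ of $x$ must hold at least two letters $b$.
Otherwise $x$ would also contain $y(i+1,k)$, which is contained in $x_a$.

A given codeword $x\ne x^*$ arises in this way for only $o(m)$ values of $i$.
This follows from Lemma \ref{lem:coarse}(i), applied with the largest such $i$.
By (\ref{eq:bounded}), $x^*$ therefore has at least two letters $b$ in gap $i$ for all but $o(m)$ of the $i\in I$.
In the factor of $x^*$ that spans these gaps, the letters $b$ outnumber the letters $a$ by $\Omega(m)$.
This contradicts Lemma \ref{lem:univ}(i).
\end{proof}

We can now assemble the main result.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) is Lemma \ref{lem:construct}.

Suppose that (ii) fails.
Then there is a sequence of perfect codes with $t\ge q$, $n<q(m-1)$ and $n\to\infty$.
Hence $m\to\infty$.
By Lemma \ref{lem:few}, all but finitely many of these codes satisfy (\ref{eq:standing}).
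By Lemma \ref{lem:Dbounded}, we may take $D$ constant.
Apply Lemma \ref{lem:toolong} to each of the $q-1$ letters $b\ne a$ in turn.
Along a subsequence, we obtain
$$n=|x_a|\ge m+\Omega(m)+(q-1)(m-o(m))>qm.$$
This contradicts $n<q(m-1)$.
\end{proof}

\section{Conclusion and Remarks}\label{sec:5}

For each alphabet size $q$, Theorem \ref{thm:main} settles the existence of perfect $t$-deletion codes for all but finitely many pairs $(n,t)$ with $t\ge q$.
For binary codes, it shows that the conditional optimality theorem of \cite{mori} applies to no $t$ other than $1$.
Two questions remain open here.

\begin{remark}
Theorem \ref{thm:main}(ii) says nothing about $t<q$.
For $q=2$ this restriction is necessary, because VT codes are perfect at every length.
For $q\ge3$ we do not know whether it is necessary.
The assumption $t\ge q$ is used only in Lemma \ref{lem:few}, where about $tm$ insertions have to fit among about $(q-1)m$ possibilities.
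That count gives no contradiction when $t\le q-1$.
\end{remark}

\begin{remark}
The proof does not list the exceptional pairs, and we have not computed a bound on their size.
It would be interesting to know whether any exception with $t\ge q$ exists.
\end{remark}

\end{document}
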